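\documentclass[a4paper]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath, amssymb, amsthm, enumerate, tikz}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{lem}{Lemma}[section]
\newtheorem{thm}[lem]{Theorem}
\newtheorem{prop}[lem]{Proposition}
\newtheorem{cor}[lem]{Corollary}
\theoremstyle{definition}
\newtheorem{dfn}[lem]{Definition}
\newtheorem{rmk}[lem]{Remark}
\newtheorem{exm}[lem]{Example}
\newtheorem{run}{Example}
\renewcommand{\therun}{R\arabic{run}}

\DeclareMathOperator{\pa}{pa}
\DeclareMathOperator{\fa}{fa}
\DeclareMathOperator{\st}{st}
\newcommand{\Do}{\mathit{do}}
\newcommand{\cmid}{\,|\,}
\newcommand{\G}{\mathcal{G}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cl}[1]{\langle #1 \rangle}
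\newcommand{\sm}{\setminus}

\title{Characterizing the Causal Effects that Admit\\ a Frugal Parameterization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A frugal parameterization describes a joint distribution by three separate pieces: the distribution of the past, a causal effect on the outcome, and an association parameter. Evans and Didelez showed how to obtain one when the effect is a reweighted conditional distribution. Their theorem does not say when this can be done within the model of a given causal graph, nor whether other identified effects can be used.

We answer both questions for every acyclic causal graph, with or without hidden variables, and every identified effect on an outcome, possibly conditional on earlier covariates. The variables may be discrete or continuous, with a positive Lipschitz density. We give a necessary and sufficient graphical condition, checkable in polynomial time, for the nested Markov model to have a frugal parameterization containing the effect. When it holds we construct one that is global, analytic and variation independent, and whose evaluation needs the solution of just one scalar equation. A second condition determines whether the effect can be part of any regular parameterization near independence. For unconditional effects the two conditions coincide, so every such effect is either frugal or singular.
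\end{abstract}

\section{Introduction}

Likelihood-based causal inference and causal simulation studies are both much easier when the effect of interest is one of the parameters of the model. The analyst can then give it any value or parametric form, and choose the other parameters without reference to it. However, the graph that identifies an effect often constrains the observed distribution as well. Either these constraints or the form of the identifying functional may tie the effect to the rest of the model.

\begin{exm} \label{exm:chain}
Let all variables be binary. Suppose first that a treatment $X$ affects an outcome $Y$, and that $Z$ is a common cause of the two. \citet{ed24} show that $p(z,x)$, $p(y \cmid \Do(x))$ and the conditional odds ratios between $Y$ and $Z$ may be chosen freely, and that they smoothly determine the joint distribution.

Now take the chain $X \to M \to Y$. The causal risk difference is a product $\alpha\beta$, where $\alpha$ and $\beta$ are the risk differences along the two edges. Its magnitude cannot exceed $|\alpha|$, so it is restricted by the distribution of $(X,M)$. Moreover its gradient vanishes at $\alpha=\beta=0$, so no choice of nuisance parameters completes it to a regular parameterization.
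\end{exm}

\subsection{Contribution of this Paper}

The main result of \citet[][Theorem 3.1]{ed24} concerns \emph{cognate} distributions, which are obtained by averaging the conditional distribution of the outcome over some of the earlier variables. It transfers a frugal parameterization based on an ordinary conditional distribution to one based on a cognate distribution. It assumes that the first of these is available, and the two need not describe the same model unless both are saturated. It has no negative counterpart telling us when a frugal parameterization does not exist.

We replace this sufficient condition by a characterization. Our model is the whole (positive) nested Markov model of an arbitrary graph, so every conditional independence and Verma constraint is retained. The answer involves two sets of vertices, the \emph{neighbours} and the \emph{virtual parents} of the outcome, both of which can be found in polynomial time.

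\begin{enumerate}
\item A cognate distribution for $Y$ given $W$ is part of a frugal parameterization if and only if every element of $W$ is a virtual parent (Theorem \ref{thm:cognate}). The association parameter is constructed explicitly, and ranges over a vector space.

\item For every identified effect $p(y \cmid c; \Do(x))$ we determine which of three possibilities holds (Theorem \ref{thm:main}). The effect is frugal; or it is a regular coordinate near independence but is not variation independent of the past; or it is singular at independence. For unconditional effects the middle case never occurs (Corollary \ref{cor:dich}).

\item Without hidden variables, the joint effect on any set of outcomes is likewise either part of a global variation independent parameterization, or singular (Theorem \ref{thm:dag}).
\end{enumerate}

If all the earlier variables are parents of $Y$ then the condition in point 1 is automatic, and we recover the conclusion of Evans and Didelez for the class of densities considered here.

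\subsection{Existing Work}

The frugal parameterization draws on the marginal models of \citet{br02}, and has a similar aim to the odds product of \citet{rrw17}. It has been developed for survival and longitudinal data by \citet{sk24} and \citet{lin25}, and combined with neural generative models by \citet{man24} and \citet{yang25}. These papers give constructions for effects identified by adjustment or by the g-formula. They do not determine for which graphs and effects a construction exists.

Another line of work parameterizes the model of a graph without prescribing a causal margin. \citet{sh23} treats undirected, directed and chain graphs. For hidden variables, \citet{er19} give a smooth but variation dependent parameterization of the discrete nested Markov model of \citet{rers23}. Our Proposition \ref{prop:linear} and Corollary \ref{cor:chart} are function-space versions of their M\"obius construction. Efficient estimation under nested constraints is studied by \citet{ngl26}.

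We borrow several other ideas. Describing the tangent space at the uniform distribution by interaction terms is due to \citet{ev18}. Our neighbours are the `densely connected' vertices of \citet{ser18}. \citet{ev21} uses parity constructions to show that these are the pairs that can have an arbitrary joint distribution while independent of everything else; this is the closest earlier result of which we are aware. Frugality is more demanding, because the effect must be unrestricted for \emph{every} distribution of the past. The resulting condition resembles the rule of \citet{zs05} for turning a bidirected edge of an ancestral graph into a directed one.

\subsection{Causal Models}

Let $\G$ be an acyclic directed mixed graph on a finite set $V$; its bidirected edges stand for hidden common causes. For $A \subseteq V$, let $\pa(A)$ be the set of parents of elements of $A$. Put $\fa(A) = A \cup \pa(A)$, and call $\st(A) = A \sm \pa(A)$ the \emph{sterile} vertices of $A$. A non-empty set is \emph{connected} if the bidirected edges within it connect it, and the maximal connected subsets of $A$ are its \emph{districts}. A set is \emph{reachable} if it can be obtained from $V$ by repeatedly deleting a sterile vertex or a district of the current set. Connected reachable sets are \emph{intrinsic}. We often omit braces around singletons.

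Until Section \ref{sec:several} the outcome $Y$ is a childless vertex, and $U = V \sm Y$ is `the past', with induced subgraph $\G_U$. If the outcome has descendants they can be dropped, and then restored using Corollary \ref{cor:rec}. Any vertex, including $Y$, may represent a vector.

\begin{run} \label{run:1}
Our running example is the graph in Figure \ref{fig:verma}, with treatments $A_1, A_2$ and an intermediate variable $L$. It implies that the integral of $p(y \cmid a_1, \ell, a_2) \, p(\ell \cmid a_1)$ over $\ell$ does not depend on $a_1$ \citep{rob86, vp90}. Each of
\begin{align*}
p(y \cmid \Do(a_2)), && p(y \cmid \ell; \Do(a_2)), && p(y \cmid \Do(a_1))
\end{align*}
is identified and cognate. We will see that they illustrate the three possible behaviours.
\end{run}

\begin{figure}[ht]
\centering
\begin{tikzpicture}[rv/.style={circle, draw, thick, minimum size=8mm, inner sep=0.5mm}, >=stealth]
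\node[rv] (a) at (0,0) {$A_1$};
\node[rv] (l) at (2,0) {$L$};
\node[rv] (b) at (4,0) {$A_2$};
\node[rv] (y) at (6,0) {$Y$};
\draw[->, very thick, blue] (a) -- (l);
\draw[->, very thick, blue] (l) -- (b);
\draw[->, very thick, blue] (b) -- (y);
\draw[->, very thick, blue] (a) to[bend right] (b);
\draw[<->, very thick, red] (l) to[bend left=40] (y);
\end{tikzpicture}
\caption{A model with two treatments and a Verma constraint.}
\label{fig:verma}
\end{figure}

Section \ref{sec:frugal} defines the model and develops the tools we need. The two main theorems are in Section \ref{sec:main}, and Section \ref{sec:several} treats several outcomes. We discuss limitations in Section \ref{sec:disc}; the more technical proofs are in the appendices.

\section{The Frugal Parameterization} \label{sec:frugal}

We make the following assumption throughout.

\begin{enumerate}[{A}1.]
\item \label{ass:space} Each variable takes values in a metric space $\X_v$ with at least two points and diameter at most one. This carries a Borel probability measure $\mu_v$ that gives mass at least $c_v r^{d_v}$ to every ball of radius $r \leq 1$, for some $c_v > 0$ and $d_v \geq 0$.
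\end{enumerate}

This allows finite sets (with $d_v=0$), cubes and their products. It also allows the real line with any continuous, strictly increasing reference distribution function $F$, using the metric $|F(x)-F(x')|$. We give the product space the maximum metric and the product measure $\mu$, and write $d = \sum_v d_v$.

Let $\F$ be the Banach algebra of Lipschitz functions on the product space, and $\F(A)$ the functions depending only on $x_A$. We call $f \in \F$ \emph{positive} if $\inf f > 0$. Densities are taken with respect to $\mu$, so the constant $1$ is a density under which all variables are independent. The operator $E_A$ integrates out $x_A$ against $\mu_A$. A map on a subset of a Banach space is \emph{analytic} if it is the restriction of a real-analytic map on an open set. Products, the operators $E_A$, and division by positive functions are all analytic.

\begin{dfn}
The \emph{nested Markov model} $\N(\G)$ is the set of $p \in \F$ for which there are positive kernels $q_R \in \F(\fa(R))$, one for each reachable $R$, with $q_V = p$, $q_\emptyset = 1$ and
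\begin{align}
q_R &= \textstyle\prod_D q_D && \text{where $D$ runs over the districts of $R$}, \tag{N1} \label{N1}\\
E_v q_R &= q_{R \sm v} && \text{for each } v \in \st(R). \tag{N2} \label{N2}
\end{align}
\end{dfn}

This is the recursive factorization of \citet{er19}; we have built in the fact that different routes to $R$ give the same kernel \citep{rers23}. Causally, $q_R$ is the density of $x_R$ after intervening on all other variables. Each $q_R$ is an analytic function of $p$, and $\pi := E_Y p$ belongs to $\N(\G_U)$; see Appendix \ref{app:linear}.

\subsection{Cognate Distributions and Variation Independence}

For $W \subseteq U$, let $\K(W)$ be the set of positive $\psi \in \F(W \cup Y)$ with $E_Y \psi = 1$; these are the kernels for $Y$ given $W$. We always write $p = \pi K$, with $K \in \K(U)$.

\begin{dfn}
A \emph{weight} is a positive $\omega_\pi \in \F(U)$, analytic in $\pi \in \N(\G_U)$, with $E_{U \sm W}\, \omega_\pi = 1$. The corresponding \emph{cognate distribution} for $Y$ given $W$ is
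\begin{align*}
\psi = \Lambda_\pi K := E_{U \sm W} (\omega_\pi K).
\end{align*}
\end{dfn}

With $W = X$ and $U \sm W = Z$, the weights $\pi(z \cmid x)$, $\pi(z)$ and $\pi(z \cmid X=1)$ give the ordinary conditional distribution, the back-door formula and the effect on the treated.

\begin{dfn} \label{dfn:frugal}
A map $\psi : \N(\G) \to \K(W)$ is \emph{frugal} if there is a Banach space $\Phi$ and a map $\phi$ such that
\begin{align*}
p \mapsto (\pi, \psi, \phi), \qquad \N(\G) \to \N(\G_U) \times \K(W) \times \Phi,
\end{align*}
is an analytic bijection with analytic inverse. We say that $\psi$ is \emph{variation independent of the past} if the set of values it takes for a fixed $\pi$ is the same for all $\pi \in \N(\G_U)$.
\end{dfn}

Definition \ref{dfn:frugal} includes variation independence of all three pieces, which Evans and Didelez state as a separate assumption. It also gives their smoothness and regularity. Indeed, suppose each piece has a finite-dimensional $C^1$ model with injective derivative. By the chain rule the joint density is $C^1$ in $\F$ with injective derivative. Since it is positive and $\mu$ has full support, the joint model is differentiable in quadratic mean and has non-singular Fisher information.

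\subsection{Virtual Parents}

A \emph{block} is a connected set containing $Y$. For any $R \ni Y$ write $h(R) = \st(R) \sm Y$, and for blocks $S$ define
\begin{align*}
I(S) = \{B \subseteq U : h(S) \subseteq B \subseteq \fa(S)\}, \qquad \cS = \bigcup_{\text{blocks } S} I(S).
\end{align*}
Given $B \subseteq U$, the blocks with $h(S) \subseteq B$ include $\{Y\}$ and are closed under unions. Denote the largest of them by $\cl{B}$, and put $S_0 = \cl{\emptyset}$. If no bidirected edge meets $Y$ then $S_0 = \{Y\}$.

\begin{dfn}
A vertex $t \in U$ is a \emph{neighbour} (of $Y$) if $\{t\} \in \cS$. A neighbour $w$ is a \emph{virtual parent} if every $t$ with $\{w,t\} \in \cS$ is also a neighbour.
\end{dfn}

In other words, $w$ is a virtual parent if adding the edge $w \to Y$ would give $Y$ no new neighbours. The next lemma is proved in Appendix \ref{app:graph}.

\begin{lem} \label{lem:graph}
\begin{enumerate}[(a)]
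\item Start from any reachable set containing $\cl{B}$. Deleting sterile vertices outside $B \cup Y$ and districts not containing $Y$, for as long as possible, leads to $\cl{B}$. In particular $\cl{B}$ is intrinsic.
\item $B \in \cS$ if and only if $B \subseteq \fa(\cl{B})$. The family $\cS$ contains $\emptyset$ and is closed under unions.
\item If $S$ is an intrinsic block and $B \subseteq \fa(S) \sm Y$, then $\cl{B} \subseteq S$. The families $I(S)$, for intrinsic blocks $S$, partition $\cS$.
\item $w$ is a virtual parent if and only if $B \cup w$ and $B \sm w$ belong to $\cS$ for every $B \in \cS$.
\end{enumerate}
\end{lem}

By (a) and (b), neighbours and virtual parents can be found in polynomial time.

\begin{run} \label{run:2}
In Figure \ref{fig:verma} the blocks are $\{Y\}$ and $\{L,Y\}$. Hence $\cS$ consists of $\emptyset$, $\{A_2\}$ and all subsets of $U$ containing $L$. The neighbours are $A_2$ and $L$. Only $A_2$ is a virtual parent, since $\{L, A_1\} \in \cS$ and $A_1$ is not a neighbour.
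\end{run}

\subsection{The Outcome Given the Past}

Once the past is fixed, the constraints on $K$ are linear. Take $\pi \in \N(\G_U)$, with kernels $q_R$. An \emph{extension} of $\pi$ is a family of functions $g_R \in \F(\fa(R))$ of any sign, indexed by the reachable sets containing $Y$, such that
\begin{align}
g_R &= g_S \, q_{R \sm S} && \text{where $S$ is the district of $Y$ in $R$}, \tag{L1} \label{L1}\\
E_v g_R &= g_{R \sm v} && \text{for each } v \in h(R). \tag{L2} \label{L2}
\end{align}
Let $\cL_\pi$ be the vector space of functions $g_V/\pi$ that arise from extensions.

For $B \subseteq U$, let $P_B = E_{U \sm B} \prod_{v \in B} (\mathrm{id} - E_v)$ be the projection onto the $B$-interaction. These projections annihilate one another, and $\sum_{B \subseteq W} P_B = E_{U \sm W}$. Put $P_{I(S)} = \sum_{B \in I(S)} P_B$ and
\begin{align*}
\T = \{f \in \F : P_B f = 0 \text{ for all } B \notin \cS\}.
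\end{align*}
Call an operator \emph{elementary} if it is a finite sum of compositions of the $E_v$, $v \in U$, and multiplications by elements of $\F(U)$. Such an operator is continuous in the $L^1(\mu)$ norm, and commutes with integration over any set of values of $Y$. The following is proved in Appendix \ref{app:linear}.

\begin{prop} \label{prop:linear}
Let $\pi \in \N(\G_U)$.
\begin{enumerate}[(a)]
\item For each reachable $R \ni Y$ there is a set $A_R \subseteq V \sm \fa(R)$ and a positive $a_R \in \F(U)$ such that every extension satisfies $g_R = q_{R \sm Y} \, E_{A_R}(a_R \, g_V/\pi)$. The set $A_R$ does not depend on $\pi$; the function $a_R$ is analytic in $\pi$, and equals $1$ if $\pi = 1$.
\item For $K \in \K(U)$, we have $\pi K \in \N(\G)$ if and only if $K \in \cL_\pi$.
\item There are elementary operators $\Gamma_\pi : \T \to \F$ and $J_\pi : \F \to \T$, analytic in $\pi$, such that $\Gamma_\pi$ has range $\cL_\pi$ and $J_\pi \Gamma_\pi = \mathrm{id}$. For any extension, $J_\pi(g_V/\pi) = \sum_S P_{I(S)} g_S$, the sum being over intrinsic blocks.
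\item If $W \subseteq \pa(Y)$ and $k \in \F(W \cup Y)$, then $g_R = k \, q_{R \sm Y}$ is an extension, so $k \in \cL_\pi$.
\item If all the factors $q_{R \sm S}$ in (\ref{L1}) equal $1$, in particular if $\pi = 1$, then $\Gamma_\pi f = f/\pi$.
\end{enumerate}
\end{prop}

\begin{cor} \label{cor:chart}
There is an analytic bijection, with analytic inverse, from $\N(\G)$ to a connected open subset of a Banach space. Hence an analytic map on $\N(\G)$ that vanishes near $1$ vanishes everywhere.
\end{cor}

\begin{proof}
Use induction on $|V|$, starting from the empty graph. Let $\xi$ be such a chart for $\N(\G_U)$, and send $p$ to $(\xi(\pi), f)$, where $f = J_\pi(K-1)$. By Proposition \ref{prop:linear}(b)--(d), the inverse is $p = \pi(1 + \Gamma_\pi f)$. The image consists of the pairs for which $f \in \T$, $E_Y f = 0$ and $1 + \Gamma_\pi f$ is positive. This set is open. It is connected because, for each $\pi$, the allowed values of $f$ form a convex set containing $0$. The last statement is the identity theorem.
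\end{proof}

\subsection{Scaling the Association Parameter}

Linear coordinates are variation dependent, because the density has to remain positive. We remove this restriction by stretching along rays. Fix an integer $m > d$, and for $\psi \in \K(W)$ and positive $\psi + k$ define
\begin{align*}
b(\psi, k) = \int \psi^{m+1} (\psi + k)^{-m} \, d\mu.
\end{align*}

\begin{lem} \label{lem:scale}
Let $\psi \in \K(W)$, and let $u \in \F$ satisfy $E_Y u = 0$. There is a unique $s = s(\psi,u) > 0$ such that $\psi + su$ is positive and
\begin{align}
s \cdot b(\psi, su) = 1, \label{eqn:scale}
\end{align}
and it is analytic in $(\psi, u)$. For any subspace $\mathcal{H} \subseteq \ker E_Y$, the map $k \mapsto b(\psi,k)\, k$ is a bijection from $\{k \in \mathcal{H} : \psi + k \text{ is positive}\}$ to $\mathcal{H}$, with inverse $u \mapsto s(\psi,u)\,u$.
\end{lem}

\begin{proof}
The function $\beta(s) = b(\psi, su)$ is convex, with $\beta(0) = 1$ and $\beta'(0) = -m \int u \, d\mu = 0$. Hence $s\beta(s)$ has derivative at least $1$ on the interval $[0, \bar{s})$ where $\psi + su$ is positive. It therefore tends to infinity if $\bar{s} = \infty$.

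If $\bar{s} < \infty$, then $\delta = \inf (\psi + su)$ tends to $0$ as $s \uparrow \bar{s}$, while the Lipschitz constant of $\psi + su$ stays below some $\kappa$. So $\psi + su \leq (2+\kappa)\delta$ on some ball of radius $\delta$. By A\ref{ass:space}, $\beta(s)$ is at least a constant multiple of $\delta^{d-m}$, and again tends to infinity.

Thus (\ref{eqn:scale}) has exactly one root, which is analytic by the implicit function theorem. Finally, $u = b(\psi,k)\,k$ holds if and only if $k = su$ for a root $s$ of (\ref{eqn:scale}).
\end{proof}

\section{Main Results} \label{sec:main}

\subsection{Cognate Distributions}

We first determine which cognate distributions are frugal. For use in the proofs, fix for each $v$ a non-constant $\chi_v \in \F(v)$ with $E_v \chi_v = 0$, and let $\chi_B = \prod_{v \in B} \chi_v$.

\begin{thm} \label{thm:cognate}
Let $W \subseteq U$, and let $\psi$ be any cognate distribution for $Y$ given $W$. The following are equivalent:
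\begin{enumerate}[(i)]
\item $\psi$ is frugal;
\item every element of $\N(\G_U) \times \K(W)$ is the value of $(\pi, \psi)$ for some $p \in \N(\G)$;
\item every element of $W$ is a virtual parent.
\end{enumerate}
\end{thm}

\begin{proof}
Clearly (i) implies (ii). Steps 1 and 2 show that (iii) implies (i), and Steps 3 and 4 that (ii) implies (iii).

\medskip\noindent\emph{Step 1: we may assume $W \subseteq \pa(Y)$.}
Form $\G^+$ by adding the edges $w \to Y$ for $w \in W$, and mark its associated objects with a `$+$'. The past is unchanged. Sets reachable in $\G^+$ are reachable in $\G$, and an extension for $\G$ restricts to one for $\G^+$; so $\cL_\pi \subseteq \cL^+_\pi$.

For each block, $I^+(S) = \{B \subseteq U : h(S) \sm W \subseteq B \subseteq \fa(S) \cup W\}$. This contains $I(S)$, and each of its members agrees outside $W$ with a member of $I(S)$. Lemma \ref{lem:graph}(d) gives $\cS^+ = \cS$, so $\T^+ = \T$.

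The operator $J^+_\pi \Gamma_\pi$ on $\T$ is the identity at $\pi = 1$ by Proposition \ref{prop:linear}(e), and so is invertible for nearby $\pi$. Since $J_\pi^+$ is injective on $\cL_\pi^+$, we get $\cL_\pi = \cL_\pi^+$ for such $\pi$. This equality is equivalent to
\begin{align*}
(\Gamma_\pi J_\pi - \mathrm{id}) \, \Gamma^+_\pi = 0,
\end{align*}
so by Corollary \ref{cor:chart} it holds for every $\pi \in \N(\G_U)$. Hence $\N(\G) = \N(\G^+)$, and we replace $\G$ by $\G^+$.

\medskip\noindent\emph{Step 2: the construction.}
Now $\F(W \cup Y) \subseteq \cL_\pi$, and $\Lambda_\pi$ is a projection of $\cL_\pi$ onto this subspace. A second such projection is
\begin{align*}
\Lambda'_\pi k = \frac{E_{U \sm W} J_\pi k}{E_{U \sm W} \, q_{S_0 \sm Y}}.
\end{align*}
Indeed, all subsets of $W$ belong to $I(S_0)$, so the numerator is $E_{U \sm W} \, g_{S_0}$; and $g_{S_0} = k \, q_{S_0 \sm Y}$ when $k \in \F(W \cup Y)$. For two projections with the same range, $\mathrm{id} - \Lambda'_\pi$ and $\mathrm{id} - \Lambda_\pi$ are mutually inverse maps between their kernels. All our operators commute with $E_Y$, so $J_\pi (\mathrm{id} - \Lambda_\pi')$ is a linear bijection from
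\begin{align*}
\mathcal{H}_\pi = \{k \in \cL_\pi : E_Y k = \Lambda_\pi k = 0\} \quad \text{to} \quad \Phi = \{f \in \T : E_Y f = E_{U \sm W} f = 0\},
\end{align*}
with inverse $(\mathrm{id} - \Lambda_\pi)\Gamma_\pi$. The Banach space $\Phi$ does not depend on $\pi$ or $\psi$.

Given any $\pi \in \N(\G_U)$ and $\psi \in \K(W)$, the members of $\N(\G)$ with these values are exactly the $\pi \cdot (\psi + k)$ with $k \in \mathcal{H}_\pi$ and $\psi + k$ positive. By Lemma \ref{lem:scale}, they are mapped bijectively onto $\Phi$ by
\begin{align*}
\phi = b(\psi, K - \psi) \; J_\pi (\mathrm{id} - \Lambda'_\pi) (K - \psi).
\end{align*}
The inverse is
\begin{align}
p = \pi \cdot \{\psi + s(\psi, u) \, u\}, \qquad u = (\mathrm{id} - \Lambda_\pi) \Gamma_\pi \phi. \label{eqn:inverse}
\end{align}
Both formulae are analytic in all their arguments, which proves (i).

\medskip\noindent\emph{Step 3: (ii) implies $\F(W) \subseteq \cL_\pi$ for every $\pi$.}
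Fix $\pi$ and a Borel set $A$ of values of $x_W$. Choose $e_n \in \F(W)$, with values in $[0,1]$, converging in $L^1$ to the indicator $1_A$. Take disjoint balls $O, O' \subseteq \X_Y$, and Lipschitz densities $\gamma, \gamma'$ supported on them. By (ii) there are kernels $K_n \in \cL_\pi$ with
\begin{align*}
\Lambda_\pi K_n = n^{-1} + (1 - n^{-1})\{e_n \gamma + (1-e_n)\gamma'\}.
\end{align*}
Now $\cL_\pi$ is the set of fixed points of the elementary operator $\Gamma_\pi J_\pi$. So it contains $k_n = \int_O K_n \, d\mu_Y$, and it is closed in $\F$ for the $L^1$ norm. Since $0 \leq k_n \leq 1$, the difference $k_n - 1_A$ does not change sign when $x_W$ is held fixed. Therefore
\begin{align*}
(\inf \omega_\pi) \, \|k_n - 1_A\|_1 \leq \| \Lambda_\pi k_n - 1_A \|_1 \longrightarrow 0.
\end{align*}
Thus the $L^1$ closure of $\cL_\pi$ contains all simple functions of $x_W$, and the claim follows.

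\medskip\noindent\emph{Step 4: every $w \in W$ is a virtual parent.}
Taking $\pi = 1$ in Step 3 gives $\chi_w \in \T$, so $w$ is a neighbour. It suffices to show that if $S$ is a block and $w \in B \in I(S)$, then $B \sm w \in \cS$.

Let $D_1, \ldots, D_r$ be the districts of $S \sm Y$. We construct $B_0 \subseteq \pa(Y)$ and sets $B_j$ with $\st(D_j) \subseteq B_j \subseteq \fa(D_j)$, such that each vertex of $B$ is in exactly one of $B_0, \ldots, B_r$, and every other vertex is in none or two. Start from $B_0 = \emptyset$ and $B_j = \st(D_j)$. A vertex of $\st(D_j) \sm B$ is not sterile in $S$, so it is a parent of $Y$ or of some other $D_i$; add it to $B_0$ or $B_i$ accordingly. Each vertex of $B$ not yet used lies in $\pa(Y)$ or some $\fa(D_i)$, so can be added to exactly one of the sets.

For small $t_1, \ldots, t_r$ and $R \subseteq U$, define
\begin{align*}
q_R = \prod_{j : D_j \subseteq R} (1 + t_j \chi_{B_j}), \qquad \pi_t = q_U.
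\end{align*}
These satisfy (\ref{N1}) because each $D_j$ is connected. If $v \in \st(R)$, then a factor of $q_R$ involves $x_v$ precisely when $v \in D_j$, and that factor integrates to $1$; this is (\ref{N2}). So $\pi_t \in \N(\G_U)$.

Each $D_j$ is joined to $Y$ by a bidirected edge, so all the factors in Proposition \ref{prop:linear}(e) equal $1$. With Step 3, this gives $\chi_w \pi_t \in \T$ for all small $t$. The coefficient of $t_1 \cdots t_r$ is therefore in $\T$. Also $\T$ is closed under multiplication by $\F(\pa(Y))$, because membership of any $I(S')$ is unaffected by adding or removing parents of $Y$. Hence
\begin{align*}
f = \chi_w \, \chi_{B_0} \chi_{B_1} \cdots \chi_{B_r} \in \T.
\end{align*}
In this product $\chi_v$ occurs once if $v \in B \sm w$, and otherwise twice or not at all. So $P_{B \sm w} f \neq 0$, and $B \sm w \in \cS$.
\end{proof}

\begin{rmk}
Formula (\ref{eqn:inverse}) involves finitely many integrations and the root of the monotone scalar equation (\ref{eqn:scale}); no iterative proportional fitting is needed. The value $\phi = 0$ means that $Y$ is independent of the rest of the past given $W$. To simulate $Y$ given the past, one can propose from $\psi$ and use rejection sampling, since $K/\psi$ is bounded.
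\end{rmk}

\begin{run}
Take $W = \{A_2\}$ and $\omega_\pi = \pi(\ell \cmid a_1)$, so that $\psi = p(y \cmid \Do(a_2))$. Then $\Phi = \{\phi \in \F : E_L \phi = E_Y \phi = 0\}$, and (\ref{eqn:inverse}) becomes
\begin{align*}
p(y \cmid a_1, \ell, a_2) = \psi(y \cmid a_2) + s \cdot \frac{\phi(a_1, \ell, a_2, y)}{\pi(\ell \cmid a_1)}.
\end{align*}
Every triple $(\pi, \psi, \phi)$ gives a density satisfying the Verma constraint, and every member of the model arises exactly once.
\end{run}

\subsection{Identified Effects}

Let $X, C \subseteq U$ be disjoint sets of treatments and covariates, and consider $\psi = p(y \cmid c; \Do(x))$. Let $D$ consist of $C \cup Y$ and its ancestors in the subgraph induced by $V \sm X$, and put $Z = D \sm (C \cup Y)$.

\begin{enumerate}[{A}1.]
\addtocounter{enumi}{1}
\item \label{ass:id} The districts $D_1, \ldots, D_r$ of $D$ are intrinsic in $\G$.
\end{enumerate}

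This is necessary and sufficient for $p(y, c \cmid \Do(x))$ to be identified \citep{tp02, sp06a, rers23}, and then
\begin{align}
\psi = \frac{E_Z Q}{E_{Z \cup Y} Q}, \qquad Q = \prod_{j=1}^r q_{D_j}. \label{eqn:id}
\end{align}
Any identified conditional effect can be written so that A\ref{ass:id} holds, by using the second rule of the do-calculus to move some covariates into $X$ \citep{sp06b}. So there is no loss of generality, and we take (\ref{eqn:id}) as the definition of $\psi$ on $\N(\G)$.

Let $S^*$ be the district of $Y$ in $D$. Call $w \in X \cup C$ \emph{relevant} if it is m-connected to $Y$ given $(X \cup C) \sm w$, in the graph with all edges that have an arrowhead at $X$ removed. From now on, $W$ is the set of relevant variables. If $C = \emptyset$ then $W = X \cap \pa(D)$, the treatments having a directed path to $Y$ that avoids the other treatments. The next lemma is proved in Appendix \ref{app:effect}.

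\begin{lem} \label{lem:effect}
\begin{enumerate}[(a)]
\item The kernel $\psi$ depends on $x_w$ for some $p \in \N(\G)$ if and only if $w \in W$.
\item If $W \subseteq \fa(S^*)$, then $\psi$ agrees on $\N(\G)$ with a cognate distribution for $Y$ given $W$.
\item If $\pi = 1$ then $\psi = E_{U \sm W^*} K$, where $W^* = (X \cup C) \cap \fa(S^*)$.
\end{enumerate}
\end{lem}

If an effect is not frugal, we might give up variation independence, stop using the past as a parameter, and settle for a local parameterization.

\begin{dfn}
A map $\Psi$ on $\N(\G)$ is a \emph{regular coordinate} at $p_0$ if there is a $C^1$ chart $(\theta_1, \theta_2)$ for $\N(\G)$ around $p_0$, with values in a product of Banach spaces, such that $\Psi = F(\theta_1)$ for some $F$ with injective derivative at $\theta_1(p_0)$. Otherwise $\Psi$ is \emph{singular} at $p_0$.
\end{dfn}

\begin{lem} \label{lem:local}
Let $\Psi$ be an analytic map from $\N(\G)$ to a Banach space, whose derivative at $1$ has range inside a closed subspace $\T^*$. Suppose that $\iota$ is an analytic map from a neighbourhood of $0$ in $\T^*$ to $\N(\G)$, with $\iota(0) = 1$ and $\Psi(\iota(f)) = \Psi(1) + f$. Then $\Psi$ is a regular coordinate at $1$ if and only if all its values lie in $\Psi(1) + \T^*$.
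\end{lem}

\begin{proof}
If the values lie in $\Psi(1) + \T^*$, then the derivative of $\theta_1 = \Psi - \Psi(1)$, as a map to $\T^*$, has the right inverse $\iota'(0)$. Its kernel is therefore complemented. Let $\theta_2$ be a projection of the chart in Corollary \ref{cor:chart} onto that kernel; by the inverse function theorem $(\theta_1, \theta_2)$ is a chart.

Conversely, let $\Psi = F(\theta_1)$ as in the definition, and put $\sigma = \theta_1 \circ \iota$. At the base point, $F'$ is injective with range inside $\T^*$, and $F' \sigma'$ is the identity on $\T^*$. Hence $\sigma'$ is bijective, and $\sigma$ maps onto a neighbourhood of $\theta_1(1)$. So every $p$ near $1$ has the same value of $\Psi$ as some $\iota(f)$. Thus $\Psi - \Psi(1)$ vanishes modulo $\T^*$ near $1$, and by Corollary \ref{cor:chart} it does so everywhere.
\end{proof}

We can now classify all identified effects. A \emph{product density} is a positive density in $\F$ under which all the variables are independent.

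\begin{thm} \label{thm:main}
Let $\psi = p(y \cmid c; \Do(x))$ satisfy A\ref{ass:id}, and let $W$ be its set of relevant variables.
\begin{enumerate}[(a)]
\item The following are equivalent:
\begin{enumerate}[(i)]
\item $\psi$ is frugal;
\item $\psi$ is variation independent of the past;
\item every element of $W$ lies in $\fa(S^*)$ and is a virtual parent.
\end{enumerate}
\item If every element of $W$ lies in $\fa(S^*)$ and is a neighbour, then $\psi$ is a regular coordinate at every product density. Otherwise it is singular at every product density.
\end{enumerate}
\end{thm}

\begin{proof}
Suppose we replace each $\mu_v$ by $\nu_v \mu_v$, for a positive density $\nu_v \in \F(v)$. This preserves A\ref{ass:space}, and simply divides $q_R$ by $\prod_{v \in R} \nu_v$ and $\psi$ by $\nu_Y$. So in (b) we need only consider the density $1$.

Let $\T^* = \{f \in \T \cap \F(W^* \cup Y) : E_Y f = 0\}$. By Proposition \ref{prop:linear} and Lemma \ref{lem:effect}(c), the values of $\psi$ when $\pi = 1$ are exactly the positive elements of $1 + \T^*$, the value $1+f$ being attained at $p = 1+f$. We claim that
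\begin{align}
\psi(\N(\G)) \subseteq 1 + \T^* \quad \Longleftrightarrow \quad \text{every } w \in W \text{ is a neighbour in } \fa(S^*). \label{eqn:claim}
\end{align}
If the right-hand side holds then $W \subseteq W^*$, and all subsets of $W$ belong to $\cS$ by Lemma \ref{lem:graph}(b). So
\begin{align}
\K(W) \subseteq 1 + \T^*, \label{eqn:full}
\end{align}
and the left-hand side follows from Lemma \ref{lem:effect}(a).

Now suppose the left-hand side holds, and let $w \in W$. Some value of $\psi$ depends on $x_w$, so there is $B \in \cS$ with $w \in B \subseteq W^*$. In particular $w \in \fa(S^*)$. Consider the past $\prod_{v \in B \sm w} (1 + t\chi_v)$ for small $t \neq 0$. Absorbing it into the reference measures, our description of the values at $\pi = 1$ shows that for small $\varepsilon \neq 0$,
\begin{align*}
1 + \varepsilon \, \chi_Y \chi_w \prod_{v \in B \sm w} \left(\chi_v - t E_v \chi_v^2\right)
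\end{align*}
is a value of $\psi$; here each bracket has mean zero under the new measure. The image of this kernel under the original projection $P_{\{w\}}$ is non-zero. Since the kernel lies in $1 + \T^*$, we have $\{w\} \in \cS$. This proves (\ref{eqn:claim}).

For (b), use the chart $(\xi, f)$ from Corollary \ref{cor:chart}. When $f = 0$ we have $\psi = 1$ for every past, and when $\pi = 1$ we have $\psi = 1 + E_{U \sm W^*} f$. So the derivative of $\psi$ at $1$ has range $\T^*$. Apply Lemma \ref{lem:local} with $\iota(f) = 1 + f$, and then (\ref{eqn:claim}).

For (a), it is clear that (i) implies (ii). Lemma \ref{lem:effect}(b) and Theorem \ref{thm:cognate} show that (iii) implies (i). Assume (ii). Then every value of $\psi$ is attained with $\pi = 1$, so both sides of (\ref{eqn:claim}) hold, and $\psi$ is cognate. By (\ref{eqn:full}) every element of $\K(W)$ is attained with $\pi = 1$, and so by (ii) with every $\pi$. Theorem \ref{thm:cognate} now gives (iii).
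\end{proof}

In the most common situations the criterion is much simpler.

\begin{cor} \label{cor:dich}
Suppose A\ref{ass:id} holds, and that either $C = \emptyset$ or no bidirected edge meets $Y$. If $W \subseteq \pa(S_0)$ then $\psi$ is frugal. Otherwise it is singular at every product density.
\end{cor}

\begin{proof}
Every intrinsic block $S$ contains $S_0$, by Lemma \ref{lem:graph}(c). So if $w \in \pa(S_0)$, then $w \in \fa(S^*)$ and each such $I(S)$ is closed under adding and removing $w$. Hence $w$ is a virtual parent, and the first statement follows from Theorem \ref{thm:main}(a).

Suppose $\psi$ is a regular coordinate at some product density. Each $w \in W$ is then a neighbour in $\fa(S^*)$, so $w \in \fa(\cl{w})$ and $\cl{w} \subseteq S^*$. Under either hypothesis $w \notin S^*$. Therefore $h(\cl{w}) = \emptyset$, which gives $\cl{w} = S_0$ and $w \in \pa(S_0)$.
\end{proof}

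\begin{run}
In Figure \ref{fig:verma} we have $S_0 = \{Y\}$, so $p(y \cmid \Do(a_2))$ is frugal and $p(y \cmid \Do(a_1))$ is singular. For $p(y \cmid \ell; \Do(a_2))$ we have $S^* = \{L,Y\}$ and $W = \{L, A_2\}$. By Example \ref{run:2} this effect is a regular coordinate at product densities, but is not variation independent of the past. To see why, note that $Y$ is independent of $A_1$ after the intervention; if $L$ is almost a copy of $A_1$, then $Y$ must be almost independent of $L$.
\end{run}

\begin{exm}
The following all have $C = \emptyset$.
\begin{enumerate}[(a)]
\item In the `napkin' graph $Z_1 \to Z_2 \to X \to Y$ with $X \leftrightarrow Z_1 \leftrightarrow Y$, the effect of $X$ is frugal, although it is usually written as a ratio of two g-formulae.
\item In the front-door graph $X \to M \to Y$ with $X \leftrightarrow Y$, we have $S_0 = \{Y\}$ and the effect of $X$ is singular, although the model is saturated. If the bidirected edge is $M \leftrightarrow Y$ instead, then $S_0 = \{M,Y\}$ and the effect is frugal.
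\item In the graph $A' \to M \to Y \leftarrow A$, which represents mediation by splitting the treatment, $p(y \cmid \Do(a,a'))$ is singular. Evans and Didelez observe that their approach does not apply here; the corollary shows that no other choice of nuisance parameters can help.
\end{enumerate}
\end{exm}

\section{Several Outcomes} \label{sec:several}

Like the result of Evans and Didelez, ours can be applied recursively. Fix a topological order, and let $\G_{\leq v}$ be the subgraph induced by $v$ and its predecessors.

\begin{cor} \label{cor:rec}
For each $v \in V$, let $\psi_v$ be a kernel for $v$ given some $W_v$ that is frugal in $\G_{\leq v}$. Then there are Banach spaces $\Phi_v$ and maps $\phi_v$ such that $p \mapsto (\psi_v, \phi_v)_{v \in V}$ is an analytic bijection, with analytic inverse, from $\N(\G)$ to $\prod_v \{\K(W_v) \times \Phi_v\}$.
\end{cor}

\begin{proof}
Apply Definition \ref{dfn:frugal} to the last vertex, and use induction on its past.
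\end{proof}

For a vertex of no particular interest we can use its marginal distribution, which is frugal by Theorem \ref{thm:cognate} with $W = \emptyset$.

Without hidden variables, the recursion succeeds whenever any method could. Let $\G$ have no bidirected edges, and let $X$ and $O$ be disjoint sets of treatments and outcomes. The joint effect factorizes as
\begin{align*}
p(x_O \cmid \Do(x_X)) = \prod_{v \in O} \psi_v, \qquad \psi_v = p(x_v \cmid x_{O_{<v}}; \Do(x_{X_{<v}})),
\end{align*}
where $O_{<v}$ and $X_{<v}$ are the outcomes and treatments preceding $v$. Each $\psi_v$ satisfies A\ref{ass:id} in $\G_{\leq v}$; let $W_v$ be its set of relevant variables.

\begin{thm} \label{thm:dag}
Let $\G$ have no bidirected edges. If $W_v \subseteq \pa(v)$ for every $v \in O$, then the factors $\psi_v$ of the joint effect are part of a global, analytic and variation independent parameterization of $\N(\G)$. Otherwise the joint effect is singular at every product density.
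\end{thm}

\begin{proof}
The first statement follows from Corollaries \ref{cor:dich} and \ref{cor:rec}. For the second, we may again work at the density $1$. The joint effect and $\Psi = (\psi_v)_{v \in O}$ are analytic functions of each other, so it is enough to consider $\Psi$. Let
\begin{align*}
\T^*_v = \{f \in \F(\fa(v) \cap (X \cup O)) : E_v f = 0\}, \qquad \T^* = \prod_{v \in O} \T^*_v.
\end{align*}
The proof of Theorem \ref{thm:main}(b), applied in each $\G_{\leq v}$, shows that the derivative of $\Psi$ at $1$ has range inside $\T^*$. For small $f \in \T^*$, the density $\iota(f) = \prod_{v \in O} (1 + f_v)$ belongs to $\N(\G)$ and has $\psi_v = 1 + f_v$. If $\Psi$ is a regular coordinate, Lemma \ref{lem:local} shows that each $\psi_v$ always lies in $\F(\fa(v))$. Then $W_v \subseteq \pa(v)$ by Lemma \ref{lem:effect}(a).
\end{proof}

\section{Discussion and Conclusion} \label{sec:disc}

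Whether an identified effect admits a frugal parameterization depends only on the graph, and not on the state-spaces. Variation independence from the past is an obvious necessary condition, and Theorem \ref{thm:main} shows that it is also sufficient: a smooth and unrestricted association parameter then always exists. The singular cases should be distinguished from the g-null paradox of \citet{rw97}. That is caused by the choice of parametric families, whereas these belong to the nonparametric model and survive every reparameterization.

The results have some limitations. Our densities are Lipschitz and bounded away from zero relative to a product measure. This is narrower than the regularity assumed by Evans and Didelez, and excludes correlated Gaussian distributions, for example. We also work with the nested Markov model, which ignores the inequality constraints that hidden variables can induce. If these matter, as they may in simulation, the hidden variables can be included as vertices and the results applied to the resulting directed graph.

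Two questions remain open. For conditional effects in the middle case we have proved regularity near product densities, but have not determined whether singularities occur elsewhere. For joint effects on several outcomes in the presence of hidden variables, Corollary \ref{cor:rec} gives a sufficient condition, but we have no converse like Theorem \ref{thm:dag}.

\appendix

\section{Proof of Lemma \ref{lem:graph}} \label{app:graph}

\begin{lem} \label{lem:persist}
If $A$ is connected, $R$ is reachable and $\st(A) \subseteq R$, then $A \subseteq R$.
\end{lem}

\begin{proof}
Otherwise, consider the first deletion on a route from $V$ to $R$ that meets $A$. It removes either a vertex that is sterile in $A$, or the whole of $A$. In both cases an element of $\st(A)$ is lost.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:graph}]
(a) No deletion can be the first to meet $\cl{B}$, since this set is connected, contains $Y$, and has its sterile vertices in $B \cup Y$. The final set is a block $S$ with $h(S) \subseteq B$, so by maximality it equals $\cl{B}$.

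(b) If $B \in I(S)$ then $S \subseteq \cl{B}$, so $B \subseteq \fa(\cl{B})$. Conversely, this inclusion gives $B \in I(\cl{B})$. Also $\emptyset \in I(\{Y\})$, and if $B \in I(S)$ and $B' \in I(S')$ then $B \cup B' \in I(S \cup S')$.

(c) A sterile vertex of $S \cup \cl{B}$ outside $S$ would lie in $B \sm S \subseteq \pa(S)$, which is impossible. So Lemma \ref{lem:persist} gives $\cl{B} \subseteq S$. If $B \in I(S)$ we also have $S \subseteq \cl{B}$. Hence, for $B \in \cS$, the only intrinsic block $S$ with $B \in I(S)$ is $\cl{B}$.

(d) The `if' direction is immediate, since $\emptyset \in \cS$. Let $w$ be a virtual parent. Closure under adding $w$ follows from (b). For removal we use two observations.
\begin{itemize}
\item Every $t \in \fa(\cl{w}) \sm Y$ is a neighbour, since $\{w,t\} \in I(\cl{w})$.
\item Every neighbour $u$ lies in $\cl{u}$ or in $\pa(S_0)$, since $u \notin \cl{u}$ forces $\cl{u} = S_0$.
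\end{itemize}
Suppose that $B \cup w \in \cS$. Run the procedure in (a) from $S = \cl{B \cup w}$ down to $\cl{B}$. We claim that every deleted vertex lies in $\cl{w}$. Let $R \supseteq \cl{B} \supseteq S_0$ be the current set, and assume inductively that $S \sm R \subseteq \cl{w}$.

Suppose that we next delete a sterile vertex $u \notin B \cup Y$; note that $u \notin \pa(S_0)$. If $u = w$, the second observation gives $u \in \cl{w}$. If not, then $u$ is not sterile in $S$, so it has a child in $S \sm R \subseteq \cl{w}$. By the two observations $u \in \cl{u}$. Since $u$ has a child in $\cl{w}$, we have $h(\cl{u} \cup \cl{w}) \subseteq \{w\}$, and so $u \in \cl{w}$.

Suppose instead that we delete a district $D$, and that $D \not\subseteq \cl{w}$. Follow a bidirected path in $S$ from $D \sm \cl{w}$ to $Y$. The first vertex outside $D \sm \cl{w}$ is in $D$ or in $S \sm R$, and in both cases it is in $\cl{w}$. Let $u$ be the vertex before it. Then $\cl{w} \cup u$ is a block and $\{w,u\} \in I(\cl{w} \cup u)$, so $u$ is a neighbour. If $u \in \pa(S_0)$ then $h(\cl{w} \cup u) \subseteq \{w\}$, contradicting the maximality of $\cl{w}$. So $u \in \cl{u}$, and $\cl{u} \subseteq R$ by Lemma \ref{lem:persist}. This puts $u$ in the district of $Y$ in $R$, which is again a contradiction. The claim follows.

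We now have $B \subseteq \fa(S) \subseteq \fa(\cl{B}) \cup \fa(\cl{w})$. Any $t \in B \cap \fa(\cl{w})$ is a neighbour, so $t \in \fa(\cl{t}) \subseteq \fa(\cl{B})$. Hence $B \subseteq \fa(\cl{B})$, that is, $B \in \cS$.
\end{proof}

\section{Proof of Proposition \ref{prop:linear}} \label{app:linear}

We first justify two facts stated in Section \ref{sec:frugal}. Let $D$ be a union of districts of a reachable set $R$. For a topological order, (\ref{N1}) and (\ref{N2}) give the formula of \citet{tp02},
\begin{align*}
q_D = \prod_{v \in D} \frac{q_{R_{\leq v}}}{q_{R_{< v}}},
\end{align*}
where the kernels on the right are margins of $q_R$. Following a fixed route from $V$ therefore expresses each kernel through integrals, products and quotients of positive functions. So it is determined by $p$, and is analytic.

Next, if $R$ is reachable in $\G$ then $R \sm Y$ is reachable in $\G_U$. This holds by induction, because removing $Y$ keeps other sterile vertices sterile, and turns a district into a union of districts. Thus the reachable sets of $\G_U$ are exactly those of $\G$ that omit $Y$. In particular, $E_Y p \in \N(\G_U)$ whenever $p \in \N(\G)$.

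\begin{proof}[Proof of Proposition \ref{prop:linear}]
(a) Put $k_R = g_R / q_{R \sm Y}$, and fix a route from $V$ to $R$. Deleting a district leaves $k$ unchanged, by (\ref{L1}) and (\ref{N1}). Deleting a sterile vertex $v$ from $R'$ gives
\begin{align*}
k_{R' \sm v} = E_v \left( k_{R'} \, \frac{q_{R' \sm Y}}{q_{R' \sm \{v, Y\}}} \right),
\end{align*}
where the fraction is positive and integrates to $1$ over $x_v$. Since $v \notin \fa(R' \sm v)$, no later fraction involves $x_v$. Take $A_R$ to be the set of vertices deleted in this way, and $a_R$ the product of the fractions. Note that $E_{A_R} a_R = 1$.

(b) If $\pi K \in \N(\G)$, then its kernels form an extension. Conversely, let $g$ be an extension with $g_V = \pi K$. By (a), each $g_R$ is positive and $E_Y g_R = q_{R \sm Y}$. Together with the kernels of $\pi$, the $g_R$ then satisfy (\ref{N1}) and (\ref{N2}).

(c) Let $g$ be an extension and $S$ an intrinsic block. On $\F(\fa(S))$ we have $P_{I(S)} = \prod_{v \in h(S)} (\mathrm{id} - E_v)$. Writing $f_S = P_{I(S)} g_S$ and using (\ref{L2}), we obtain
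\begin{align}
g_S = f_S - \sum_{\emptyset \neq A \subseteq h(S)} (-1)^{|A|} g_{S \sm A}. \label{eqn:rec}
\end{align}
By Lemma \ref{lem:graph}(c), $f = \sum_S f_S$ lies in $\T$ and $f_S = P_{I(S)} f$. So $f$ determines $g$ recursively through (\ref{L1}) and (\ref{eqn:rec}).

Conversely, take any $f \in \T$, put $f_S = P_{I(S)} f$, and define $g$ by this recursion. Then $g_R \in \F(\fa(R))$ and (\ref{L1}) hold by construction. We check (\ref{L2}) by induction on $|R|$; let $v \in h(R)$.

If $R = S$ is connected, apply $E_v$ to (\ref{eqn:rec}). It annihilates $f_S$ and fixes $g_{S \sm A}$ when $v \in A$. For non-empty $A \not\ni v$ it sends $g_{S \sm A}$ to $g_{S \sm (A \cup v)}$. The terms for $A$ and $A \cup v$ cancel, leaving just $g_{S \sm v}$.

Otherwise $g_R = g_S \, q_{R \sm S}$, where $S \neq R$ is the district of $Y$. If $v \notin S$ then only $q_{R \sm S}$ involves $x_v$, and we use (\ref{N2}). If $v \in S$ then only $g_S$ does. Letting $S'$ be the district of $Y$ in $R \sm v$, we get
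\begin{align*}
E_v g_R = g_{S \sm v} \, q_{R \sm S} = g_{S'} \, q_{S \sm (S' \cup v)} \, q_{R \sm S} = g_{S'} \, q_{R \sm (S' \cup v)} = g_{R \sm v}.
\end{align*}
So $g$ is an extension, and comparison with (\ref{eqn:rec}) shows that $P_{I(S)} g_S = f_S$. Define
\begin{align*}
\Gamma_\pi f = g_V/\pi, \qquad J_\pi k = \sum_S P_{I(S)} \{ q_{S \sm Y} \, E_{A_S}(a_S k) \}.
\end{align*}
These are elementary and analytic in $\pi$, and by (a) they have the stated properties.

(d) Since $W \cup Y \subseteq \fa(R)$ and $h(R) \cap W = \emptyset$, conditions (\ref{L1}) and (\ref{L2}) follow from (\ref{N1}) and (\ref{N2}) for $\pi$.

(e) Let $g_R$ be the sum of $f_S = P_{I(S)} f$ over intrinsic blocks $S \subseteq R$. These blocks all lie in the district of $Y$, which gives (\ref{L1}). For $v \in h(R)$, the operator $E_v$ annihilates $f_S$ if $v \in S$ and fixes it otherwise, which gives (\ref{L2}). Finally $P_{I(S)} g_S = f_S$ and $g_V = f$.
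\end{proof}

\section{Proof of Lemma \ref{lem:effect}} \label{app:effect}

\begin{proof}
(a) We use the augmentation criterion of \citet{ric03}. It states that m-separation is equivalent to separation in an undirected graph on the ancestors of the variables involved, in which two vertices are adjacent if they are joined by a path whose interior vertices are all colliders. Here that graph has vertex set $D \cup X$, and two vertices are adjacent if they lie in a common $\fa(D_j)$. So if $w \in X \cup C$ is not relevant, then $Q = Q_1 Q_2$, where $Q_1$ does not involve $x_w$, $Q_2$ does not involve $y$, and no variable of $Z$ occurs in both. By (\ref{eqn:id}), $\psi$ does not depend on $x_w$.

Now let $w$ be relevant. Remove the edges with an arrowhead at $X$, and replace each remaining bidirected edge by a hidden common parent. In this directed graph $w$ is d-connected to $Y$ given $(X \cup C) \sm w$. For binary variables, almost every choice of conditional probabilities makes all d-connected variables dependent \citep{meek95}. Fix such a choice with all probabilities positive, and let $\eta$ denote the hidden variables.

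In each $\X_v$ take two balls at positive distance, labelled $0$ and $1$, and Lipschitz densities $\gamma_{v0}, \gamma_{v1}$ supported on them. Choose a Lipschitz function $\alpha_v(x_{\pa(v)}, \eta) \in [0,1]$ that equals the binary model's probability of $v$ being $1$ whenever its observed parents lie in the corresponding balls. For $0 < \varepsilon < 1$, set
\begin{align*}
q_R = \sum_\eta P(\eta) \prod_{v \in R} \left[ \varepsilon + (1-\varepsilon) \{\alpha_v \gamma_{v1} + (1-\alpha_v) \gamma_{v0}\} \right].
\end{align*}
These satisfy (\ref{N1}) and (\ref{N2}) for all $R \subseteq V$, so $q_V \in \N(\G)$ and $Q = q_D$. Consider points at which $\gamma_{v i_v}(x_v) > 0$ for each $v \in X \cup C$. As $\varepsilon \to 0$, the value of $\psi$ there tends to the mixture of $\gamma_{Y0}$ and $\gamma_{Y1}$ whose weights are the binary model's conditional probabilities for $Y$ given the labels $(i_v)$. These depend on $i_w$, so $\psi$ depends on $x_w$ for small $\varepsilon$.

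(b) Let $k^* = q_{S^*}/q_{S^* \sm Y} \in \F(\fa(S^*))$. By Proposition \ref{prop:linear}(a), $k^* = E_A(aK)$, where $A = A_{S^*}$ and $a = a_{S^*}$. Since $Q = k^* E_Y Q$, we have
\begin{align*}
\psi = E_Z(\rho \, k^*), \qquad \rho = E_Y Q / E_{Z \cup Y} Q,
\end{align*}
and $\rho$ is a positive analytic function of $\pi$ alone. Put $\rho' = E_{V \sm \fa(S^*)} \, \rho$. By (a), $\psi \in \F(W \cup Y)$. By hypothesis, $U \sm W$ contains $V \sm \fa(S^*)$, and hence $A$; it also contains $Z$. Therefore
\begin{align*}
\psi = E_{U \sm W} (\rho \, k^*) = E_{U \sm W} (\rho' k^*) = E_{U \sm W} (\rho' a K).
\end{align*}
Taking $K = 1$ shows that $E_{U \sm W}(\rho' a) = 1$, so $\omega_\pi = \rho' a$ is a weight.

(c) If $\pi = 1$ then $\rho = a = 1$. So $k^* = E_A K$, and since this lies in $\F(\fa(S^*))$ it equals $E_{V \sm \fa(S^*)} K$. Finally $\fa(S^*) \subseteq D \cup X$, so $Z \cup (V \sm \fa(S^*)) = U \sm W^*$.
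\end{proof}

\end{document}
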